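# Homogeneity Pursuit in Panel Data Models When Individual Slopes Are Not Identified

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oracle results for panel regressions with latent groups usually require a nonsingular design for every individual. This paper removes that requirement. We estimate the groups, and their number $K$, by a covering linear program whose size is polynomial for a fixed number $p$ of regressors. We assume geometric mixing, enough moments, and $N$ at most polynomial in $T$. Each individual's design must separate its own slope from the other group slopes by a multiple of $\sqrt{\ln T/T}$. Each group's design must be nonsingular when pooled and must stay away from splitting into two complementary subspaces. The estimator then equals the oracle estimator with probability approaching one for all slopes in a bounded box, outside a design-dependent set of relative volume $O(K^p\sqrt{\ln T/T})$. Every individual design may have rank one. Neither the no-splitting condition nor the exceptional set can be dropped, and for some such designs all methods fail, on average over the slopes, once $K$ exceeds a multiple of $T^{1/(2p)}$. If each group has one member with a well-conditioned design, there is no exceptional set and $K$ is unrestricted.

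**JEL Classification:** C33, C38, C51

**Keywords:** Clustering; Heterogeneous slopes; Linear programming; Oracle estimator; Panel structure model; Rank deficiency

## 1 Introduction

Pooling individuals who share a slope vector improves precision. It can also identify coefficients that no single time series identifies. If a policy variable is interacted with time-invariant characteristics, for example, each individual's demeaned regressors have rank one however long the panel is. An oracle who knows the groups can still estimate every slope. This paper asks when the oracle can be matched without that knowledge.

Our starting point is Wang, Phillips, and Su (2018, WPS hereafter), who adapt the CARDS method of Ke, Fan, and Wu (2015) to panels. Their main result (Theorems 3.1 and 3.4) shows that the oracle estimator is a strict local minimizer of the Panel-CARDS objective. It assumes $K=o(T/(\ln T)^2)$ and a gap between groups of larger order than $\ln T\sqrt{K/T}$. Their rank assumption concerns only each group's pooled design. But the result is conditional on an admissible segmentation of the individual least squares estimates, which are undefined when individual designs are singular.

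Individual identification also underlies the C-Lasso of Su, Shi, and Phillips (2016), the thresholding method of Vogt and Linton (2017), the binary segmentation of Wang and Su (2021), and the spectral method of Yu, Gu, and Volgushev (2022). The closest results that avoid it concern K-means; see the supplement to Bonhomme and Manresa (2015) and Okui and Wang (2021). They require that, however a true group is cut into $K$ pieces, some piece has a nonsingular design. This is a quantitative form of Hennig's (2000) identification condition for clusterwise regression. These results keep $K$ fixed, use groups of size proportional to $N$, and describe the global solution of a nonconvex problem. In a noiseless setting with no panel structure, Balan, Haghani, and Singh (2022) show that almost every finite set in $\mathbb R^p$ is determined by $p+1$ suitable unlabeled projections.

We obtain three results. First, the oracle property holds for most slope values under a design condition that does not involve $K$: no group's design comes close to splitting into two complementary subspaces (Theorem 3.2). Second, the estimator comes from the unique solution of a linear program. It needs no preliminary slope estimates, admissibility assumption, choice among local minima, or minimum group size. Under a stronger design condition it works for every separated slope configuration and every $K$ (Theorem 3.1). Third, the restrictions of Theorem 3.2 are needed, and its range of $K$ is optimal in the worst case over designs up to a logarithmic factor (Theorem 3.4).

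Several ingredients are borrowed. Fitting multiple linear models by a smallest cover appears in Amaldi and Mattavelli (2002) and Magri and Fusiello (2016). The integer version is NP-hard already for $p=2$ (Megiddo and Tamir 1982). Nellore and Ward (2015) use dual certificates to show that a clustering linear program is exact. Our design condition is a quantitative version of matroid connectivity (Oxley 2011), and our certificate lies in the basis polytope, which Hardt and Moitra (2013) use for subspace recovery. The counting of chains in the appendix follows an idea from random satisfiability (Chvátal and Reed 1992).

Section 2 gives the model and the estimator. Section 3 contains the asymptotic results, and Section 4 concludes. Appendices A and B contain the proofs.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mu_{\min}$ for the smallest eigenvalue, and vol for Lebesgue measure. The letter $C$ denotes a constant that may change between lines.

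## 2 The Covering Estimator

This section describes the model and constructs the estimator.

### 2.1 Panel structure models

As in WPS, let
$$y_{it}=x_{it}'\beta_i^0+\mu_i+\varepsilon_{it},\qquad \beta_i^0=\alpha_k^0\ \text{ for } i\in G_k^0, \tag{2.1}$$
for $i\le N$ and $t\le T$. The partition $\mathcal G=\{G_1^0,\dots,G_K^0\}$ is unknown, $N_k=|G_k^0|$, and the fixed effects $\mu_i$ are arbitrary random variables. The slopes $\alpha_k^0$ are distinct points of a known box $\Theta=[-R,R]^p$, where $R=\infty$ means $\Theta=\mathbb R^p$. The dimension $p$ is fixed. Write $\alpha^0=(\alpha_1^0,\dots,\alpha_K^0)$, and let $\beta^0$ stack the $\beta_i^0$.

Let $\tilde x_i$ and $\tilde y_i$ stack the time-demeaned observations of individual $i$. Define
$$\hat Q_i=T^{-1}\tilde x_i'\tilde x_i,\qquad Q_i=\mathbb E\hat Q_i,\qquad \hat s_i=T^{-1}\tilde x_i'\tilde y_i,\qquad u_i=T^{-1}\tilde x_i'\varepsilon_i .$$
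Then $\hat s_i=\hat Q_i\beta_i^0+u_i$. The oracle estimator $\hat\beta^{oracle}$ assigns to each member of $G_k^0$ the vector
$$\hat\alpha_k^{oracle}=\Big(\sum_{i\in G_k^0}\hat Q_i\Big)^{-1}\sum_{i\in G_k^0}\hat s_i. \tag{2.2}$$

### 2.2 Construction of the estimator

Given a tuning parameter $\delta>0$, let
$$\mathcal C_i=\{\theta\in\Theta:\|\hat Q_i\theta-\hat s_i\|_\infty\le\delta\}.$$
When $\hat Q_i$ is singular, this polyhedron stretches across the box. Regions from different groups may then intersect however small $\delta$ is, so pairwise comparisons do not reveal the groups.

**Definition 1.** *A set $S$ of individuals is compatible if $\bigcap_{i\in S}\mathcal C_i\neq\varnothing$. The family of maximal compatible sets is denoted by $\mathcal F$.*

We solve
$$\min_{m\ge0}\ \sum_{S\in\mathcal F}m_S\quad\text{subject to}\quad\sum_{S\in\mathcal F:\,i\in S}m_S\ge1,\quad i=1,\dots,N. \tag{2.3}$$
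If the solution is unique and is the indicator of a partition, we call that partition $\hat{\mathcal G}$ and its size $\hat K$. The estimator $\hat\beta$ is then given by (2.2) with the estimated groups. Otherwise the procedure reports failure.

The program can be built and solved in polynomial time. For $S\in\mathcal F$, a minimal face of $\bigcap_{i\in S}\mathcal C_i$ is the full solution set of at most $p$ of its constraints, taken as equalities. By maximality, any point of this face lies in $\mathcal C_i$ exactly when $i\in S$. There are at most $2p(N+1)$ constraints in all. Hence $\mathcal F$ is found by inspecting $O(N^p)$ points.

## 3 Asymptotic Analysis of the Covering Estimator

This section gives conditions under which the estimator equals the oracle and examines whether they are needed.

### 3.1 Assumptions

We take $K\ge2$. When $K=1$, Lemma B.1 shows that the whole sample is compatible with high probability. Separation is measured through each individual's own design:
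$$b_{NT}=\min_{k\ne l}\ \min_{i\in G_l^0}\ \frac{\|Q_i(\alpha_k^0-\alpha_l^0)\|}{\max\{1,\|\alpha_k^0-\alpha_l^0\|\}}.$$
The directions that group $k$ observes form the set
$$\mathcal A_k=\{Q_iv:\ i\in G_k^0,\ \|v\|\le1\}.$$

**Assumption A1.** (i) *The processes $\{(x_{it},\varepsilon_{it})\}_t$ are independent across $i$, with strong mixing coefficients at most $c_\alpha\rho^\tau$ at lag $\tau$, where $\rho\in(0,1)$. Also $\mathbb E\varepsilon_{it}=0$ and $\mathbb E x_{it}\varepsilon_{it}=0$.*

(ii) *$\mu_{\min}(N_k^{-1}\sum_{i\in G_k^0}Q_i)\ge c_1>0$ for all $k$, and $\|Q_i\|\le c_2$ for all $i$.*

(iii) *$\mathbb E\|x_{it}\|^{2q}\le c_3$ and $\mathbb E|\varepsilon_{it}|^{2q}\le c_3$ for all $i,t$.*

(iv) *$T\to\infty$ and $N=O(T^\nu)$, where $\nu\ge0$ and $q>2\nu+2$.*

**Assumption A2.** *There are $h>0$ and weights $z_i\ge0$, summing to one within each group, such that for all $k$ and all unit vectors $v$,*
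$$\sum_{i\in G_k^0}z_i\,\mathbf 1\{\|Q_iv\|\le h\}<1/K .$$

**Assumption A3.** *We have $p\ge2$, and there is a constant $h>0$ with the following property. For all $k$ and all proper subspaces $V,W$ of $\mathbb R^p$ with $\dim V+\dim W=p$, some point of $\mathcal A_k$ is at distance at least $h$ from $V\cup W$.*

Assumption A1 is that of WPS apart from the relation between $N$ and $q$. For $N\asymp T^2$ we need $q>6$. WPS state $q>4$, but their proof applies their Lemma B.1(ii) to $x_{it}\varepsilon_{it}$, and that lemma requires $q>8$.

Assumptions A2 and A3 are alternatives. A2 is a fractional, and therefore stronger, form of the condition used for K-means. It holds for every $K$ if each group has one member with $\mu_{\min}(Q_i)>h$, since all the weight can go to that member. In particular it follows from A1(ii) when $p=1$. A3 does not become more demanding as $K$ grows.

To compare them, let $x_{it}=d_{it}(1,w_i)'$, where $w_i$ is a bounded nonrandom scalar and $d_{it}$ has nondegenerate time variation. Every $Q_i$ has rank one. The K-means condition and A2 need $w_i$ to take $K+1$ values in each group. A3 needs three separated values.

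Throughout, $\epsilon_{NT}=NT^{1-q/2}(\ln T)^{3q}$, which tends to zero by A1(iv). The constant $C_0$ is that of Lemma B.1.

### 3.2 Analysis for arbitrary slopes

The first theorem places no restriction on $K$ or on the group sizes. It allows $R=\infty$ and $h\to0$.

**Theorem 3.1** *Suppose that Assumptions A1 and A2 hold. There is $c_0=c_0(p,c_2)>0$ such that the following holds if $C_0\sqrt{\ln T/T}\le\delta\le c_0hb_{NT}$.*

*(i) With probability $1-O(\epsilon_{NT})$, the unique solution of (2.3) is the indicator of $\mathcal G$. Hence $\hat K=K$, $\hat{\mathcal G}=\mathcal G$, and $\hat\beta=\hat\beta^{oracle}$.*

*(ii) $\|\hat\beta-\beta^0\|=O_p(\sqrt{K/T}+\sqrt N/T)$. The second term is absent if $\mathbb Eu_i=0$ for all $i$.*

If the $Q_i$ are uniformly positive definite, the separation assumed by WPS lets us take $\delta=\ln T/\sqrt T$. In that case thresholding also recovers the groups, as in Vogt and Linton (2017), and we claim no novelty for the separation rate. When $N$ is a positive power of $T$, the order $\sqrt{\ln T/T}$ is already necessary in Gaussian mixtures (Lu and Zhou 2016). The point of the theorem is that one well-conditioned member per group is enough.

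By (i), $\hat\beta$ inherits any limit distribution of the oracle. The term $\sqrt N/T$ in (ii) is the oracle's own dynamic panel bias, which the rate stated in WPS omits.

### 3.3 Analysis when the group designs do not split

The next theorem is the main result.

**Theorem 3.2** *Suppose that Assumptions A1 and A3 hold and that $R<\infty$ is fixed. There are constants $c_0',C_1>0$, depending only on $(p,c_1,c_2,h,R)$, and a set $\mathcal X\subset\Theta^K$, determined by these quantities and by $(\{Q_i\},\mathcal G,\delta)$, such that*
$$\frac{\operatorname{vol}(\mathcal X)}{\operatorname{vol}(\Theta^K)}\le C_1K^p\delta . \tag{3.1}$$
*If $\alpha^0\notin\mathcal X$ and $C_0\sqrt{\ln T/T}\le\delta\le c_0'b_{NT}$, then conclusions (i) and (ii) of Theorem 3.1 hold.*

The bound (3.1) does not involve $N$, although the number of sets that could be compatible by accident grows with $N$. The proof uses at most $2p-1$ members of each group to certify the solution, and the estimator does not need to know which ones.

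The volume in (3.1) is computed with the $Q_i$ held fixed. With lagged dependent variables the $Q_i$ depend on $\alpha^0$. The recovery statement remains valid in that case, but (3.1) no longer measures the set of slopes at which it applies.

When the regressors follow finitely many patterns, the separation condition can be absorbed into the exceptional set.

**Corollary 3.3** *Suppose that Assumptions A1 and A3 hold, $R<\infty$ is fixed, and the law of $\{(x_{it},\varepsilon_{it})\}$ does not depend on $\alpha^0$. Suppose that each ellipsoid $\{Q_iv:\|v\|\le1\}$ contains a member of a fixed finite set of nonzero vectors. Let $\delta=C_0\sqrt{\ln T/T}$ and*
$$K=o\big((T/\ln T)^{1/(2p)}\big).$$
*Then $P(\hat{\mathcal G}=\mathcal G,\ \hat\beta=\hat\beta^{oracle})\to1$ uniformly over $\alpha^0$ outside a subset of $\Theta^K$ whose relative volume tends to zero.*

### 3.4 Necessity of the conditions

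Let $v_1,\dots,v_p$ be the coordinate vectors, with $p\ge2$, and let $v_0=(1,\dots,1)'$. In the *simplex design*, each group has $p+1$ members, one for each direction $v_j$. The member with direction $v_j$ has $x_{it}=\xi_{it}v_j$. The $\xi_{it}$ are independent random signs, the errors are i.i.d. $N(0,1)$ and independent of them, and $\mu_i=0$.

Here $Q_i=(1-1/T)v_jv_j'$, and A1 holds when $K$ is at most polynomial in $T$. Any $p$ of the $v_j$ are linearly independent, so the set $V\cup W$ in A3 misses at least one of them. By compactness of the set of pairs $(V,W)$, A3 holds for $T\ge2$ with $h=h(p)$.

**Theorem 3.4** *Let $R<\infty$.*

*(i) Let A1 hold with two groups that have the same list of matrices $Q_i$. Suppose that $\mathcal A_1\subset V\cup W$ for subspaces as in A3. There is a neighborhood of zero in $\Theta^2$, depending only on $(V,W,R)$, with the following property. For every $\alpha^0$ in it with $b_{NT}>0$, the same data arise from a model that satisfies A1, has the same values of $\|Q_i(\alpha_1^0-\alpha_2^0)\|$, and has a different partition.*

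*(ii) In the simplex design with $p=2$ and $K=3$, there are two observationally equivalent models with different partitions, both with $b_{NT}$ bounded away from zero.*

*(iii) In the simplex design, for every estimator $\check{\mathcal G}$, even one that knows $K$, there is a true partition for which*
$$\frac1{\operatorname{vol}(\Theta^K)}\int_{\Theta^K}P_\alpha(\check{\mathcal G}=\mathcal G)\,d\alpha\le\Big(\frac{C_2\sqrt T}{K^p}\Big)^K,$$
*where $C_2$ depends only on $p$ and $R$.*

Part (i) shows that the pooled rank condition of WPS does not identify the groups. Any sufficient condition imposed on each group's design separately must exclude exact splitting. Part (ii) shows that the exceptional set cannot be removed, even for fixed $K$.

Part (iii) shows that the exponent $1/(2p)$ in Corollary 3.3 is sharp. For $p\ge3$ this limit is not caused by poor separation. If $K\asymp T^{1/(2p)}$, the proof of the corollary shows that the separation condition holds for all but a vanishing fraction of slopes. Every individual could then be classified if the slopes were known.

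## 4 Conclusion

The oracle property does not require individual slopes to be identified. Under mixing, moment, and separation conditions, a linear program attains it for most bounded slope values, provided that no group's design nearly splits and $K=o((T/\ln T)^{1/(2p)})$.

The analysis is theoretical and keeps $p$ fixed. It does not cover the time effects in Theorem 3.5 of WPS. The logarithmic gap between Corollary 3.3 and Theorem 3.4(iii) remains open, as does the best range of $K$ for designs between A2 and A3.

## A Proofs of the Main Results

We use Lemma B.1 from the next appendix and write $\mathcal E$ for the event in its part (i). Both recovery theorems rest on the following certificate.

**Lemma A.1** *Suppose that every true group is compatible. Suppose there are weights $z_i\ge0$, summing to one within each group, such that $z(S):=\sum_{i\in S}z_i<1$ for every compatible $S$ that meets two or more groups. Then the indicator of $\mathcal G$ is the unique solution of (2.3).*

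**Proof of Lemma A.1.** A proper superset of $G_k^0$ meets two groups and has weight at least one, so it is not compatible. Thus $G_k^0\in\mathcal F$, and the indicator of $\mathcal G$ is feasible with value $K$. By maximality, every other member of $\mathcal F$ meets two groups and has weight below one. For any feasible $m$,
$$\sum_Sm_S\ge\sum_Sm_Sz(S)=\sum_iz_i\sum_{S\ni i}m_S\ge K .$$
The first inequality is strict unless $m$ is supported on $\mathcal G$. In that case feasibility and optimality force $m_{G_k^0}=1$ for all $k$. ■

**Proof of Theorem 3.1.** (i) Work on $\mathcal E$. Then $\alpha_k^0\in\mathcal C_i$ for $i\in G_k^0$, so the true groups are compatible. If $\theta\in\mathcal C_i$ and $i\in G_k^0$, then $\|\hat Q_i(\theta-\alpha_k^0)\|_\infty\le2\delta$. Hence
$$\|Q_i(\theta-\alpha_k^0)\|\le2\sqrt p\,\delta+\delta\|\theta-\alpha_k^0\|. \tag{A.1}$$

Let $\varrho\le1$ satisfy $c_2\varrho+(2\sqrt p+2)\delta<b_{NT}$. We claim that
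$$\|\theta-\alpha_k^0\|\le\varrho\ \text{ and }\ \theta\in\mathcal C_i\quad\Longrightarrow\quad i\in G_k^0. \tag{A.2}$$
Indeed, if $i\in G_l^0$ with $l\ne k$, then (A.1) gives
$$\|Q_i(\alpha_k^0-\alpha_l^0)\|\le c_2\varrho+2\sqrt p\,\delta+\delta\big(1+\|\alpha_k^0-\alpha_l^0\|\big),$$
which contradicts the definition of $b_{NT}$.

Take $\varrho=4\sqrt p\,\delta/h$. Both $b_{NT}$ and $h$ are at most $c_2$. So for small $c_0$, (A.2) applies and $\delta\le h/2$.

Let $S$ meet two groups, and let $\theta\in\bigcap_{i\in S}\mathcal C_i$. By (A.2), $\|\theta-\alpha_k^0\|>\varrho$ for every $k$. By (A.1), the unit vector $v$ in the direction of $\theta-\alpha_k^0$ satisfies $\|Q_iv\|\le h$ for all $i\in S\cap G_k^0$. Assumption A2 gives $z(S\cap G_k^0)<1/K$ for every $k$, so $z(S)<1$. Lemma A.1 applies.

For large $T$, we also have $\mu_{\min}(N_k^{-1}\sum_{i\in G_k^0}\hat Q_i)\ge c_1/2$ for all $k$ on $\mathcal E$. Thus (2.2) is well defined, and $\hat\beta=\hat\beta^{oracle}$.

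(ii) On $\mathcal E$,
$$\|\hat\beta-\beta^0\|^2\le\frac4{c_1^2}\sum_{k=1}^K\frac1{N_k}\Big\|\sum_{i\in G_k^0}u_i\Big\|^2 .$$
By independence, the sum has expectation at most $K\max_i\mathbb E\|u_i\|^2+N\max_i\|\mathbb Eu_i\|^2$. Apply Lemma B.1(ii) and Markov's inequality. ■

For Theorem 3.2 we first extract a few vectors from each group.

**Lemma A.2** *Under A1(ii) and A3, each group has a set $\mathcal P_k$ of $2p-1$ labeled vectors from $\mathcal A_k$, called probes. Each probe has a type in $\{0,\dots,p\}$. There are $2p-1$ subsets of $\mathcal P_k$ of size $p$, called frames, with the following properties.*

*(a) The matrix whose rows form a frame has smallest singular value at least $\sigma=\sigma(p,c_1,c_2,h)>0$.*

*(b) Any two probes of different types lie in a common frame.*

*(c) For each type, some frame contains no probe of that type.*

*(d) For $U\subset\mathcal P_k$, let $r(U)$ and $\bar r(U)$ be the maximum and the average of $|U\cap B|$ over the frames $B$. If $U\ne\varnothing$ and $U\ne\mathcal P_k$, then $\bar r(U)\le r(U)-1/(2p-1)$.*

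**Proof of Lemma A.2.** By A1(ii), for each unit vector $v$ some $a\in\mathcal A_k$ has $a'v\ge c_1$. So the compact set $\mathcal A_k$ spans $\mathbb R^p$. Choose $a_1,\dots,a_p\in\mathcal A_k$ with largest absolute determinant, and let $B_0$ be the matrix with these rows. By Cramer's rule, each $a\in\mathcal A_k$ equals $\sum_j\lambda_j(a)a_j$ with $|\lambda_j(a)|\le1$. Hence $c_1\le\sum_j|a_j'v|\le\sqrt p\,\|B_0v\|$ for all unit $v$.

Put $\kappa=\min\{1,h/(pc_2)\}$. Join distinct $j,l\in\{1,\dots,p\}$ if some $a\in\mathcal A_k$ has $|\lambda_j(a)|\ge\kappa$ and $|\lambda_l(a)|\ge\kappa$. This graph is connected. Otherwise there would be a nonempty proper set $J$ of vertices with no edge to its complement. Every $a\in\mathcal A_k$ would then be at distance less than $p\kappa c_2\le h$ from $\operatorname{span}\{a_j:j\in J\}$ or from $\operatorname{span}\{a_j:j\notin J\}$, contrary to A3.

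Fix a spanning tree. For each of its $p-1$ edges $e$, choose a vector $a_e$ that produces that edge. The probes are the $a_j$, of type $j$, and the $a_e$, of type $0$. Probes with different labels count as distinct even if the vectors coincide. The frames are $B_0$ and, for each edge $e$ and endpoint $j\in e$, the set $B_{e,j}$ obtained from $B_0$ by replacing $a_j$ with $a_e$.

For (a), write $B_{e,j}=MB_0$, where $M$ is the identity with row $j$ replaced by $\lambda(a_e)'$. The entries of $M^{-1}$ are at most $1/\kappa$ in absolute value. So $\sigma=\kappa c_1p^{-3/2}$ works.

For (b), $a_j$ and $a_l$ lie in $B_0$, while $a_j$ and $a_e$ lie in $B_{e,l}$ for an endpoint $l\ne j$ of $e$.

For (c), $B_0$ avoids type $0$, and $B_{e,j}$ avoids type $j$ for any edge $e$ at $j$.

For (d), suppose that $|U\cap B|$ is the same for all frames. Comparing $B_{e,j}$ with $B_0$ shows that $a_e\in U$ if and only if $a_j\in U$, whenever $j\in e$. Since the tree is connected, $U$ is empty or equals $\mathcal P_k$. For any other $U$, some frame has $|U\cap B|\le r(U)-1$. ■

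**Proof of Theorem 3.2.** Put $\eta=2\sqrt p(1+R)\delta$. For given slopes $\alpha\in\Theta^K$ and a point $\theta\in\Theta$, let
$$U_k(\theta)=\{a\in\mathcal P_k:|a'(\theta-\alpha_k)|\le\eta\}.$$
Proposition A.3 below supplies a set $\mathcal X$ satisfying (3.1). For $\alpha=\alpha^0\notin\mathcal X$, it also supplies an ordering of the groups and a type $\tau(k)$ for each group. Relabel the groups in that order.

Let $B^{(k)}$ be a frame of group $k$ that avoids type $\tau(k)$, and put $t_k=(2p)^{k-K}$. Define a measure on $\mathcal P_k$ by
$$w_k(U)=(1-t_k)|U\cap B^{(k)}|+t_k\bar r(U).$$
Its total mass is $p$. By Lemma A.2(d),
$$w_k(U)\le r(U)-\frac{t_k}{2p-1}\qquad\text{if }\varnothing\ne U\ne\mathcal P_k. \tag{A.3}$$
Each probe has the form $Q_iv$ with $i\in G_k^0$ and $\|v\|\le1$. Assign it to one such $i$. Let $z_i$ be $1/p$ times the mass of the probes assigned to $i$. These weights sum to one within each group.

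Work on $\mathcal E$. Let $S$ meet two groups, and let $\theta\in\bigcap_{i\in S}\mathcal C_i$. Write $U_k=U_k(\theta)$. By (A.1) and $\|\theta-\alpha_k^0\|\le2\sqrt pR$, every probe assigned to a member of $S\cap G_k^0$ lies in $U_k$. Therefore
$$p\,z(S)\le\sum_kw_k(U_k).$$

No $U_k$ equals $\mathcal P_k$. If one did, Lemma A.2(a) would give $\|\theta-\alpha_k^0\|\le\sqrt p\,\eta/\sigma$. For small $c_0'$, (A.2) would then give $S\subset G_k^0$.

If $\sum_kr(U_k)\le p$, then $\sum_kw_k(U_k)<p$, either by (A.3) or because all the $U_k$ are empty.

Otherwise case (b) of Proposition A.3 holds, with indices $k<k'$. The set $U_k$ misses $B^{(k)}$, so $w_k(U_k)\le t_k$. Apply (A.3) to the other $p$ nonempty sets. This gives
$$\sum_lw_l(U_l)\le t_k+p-\frac{t_{k'}}{2p-1}<p,$$
because $t_{k'}\ge2p\,t_k$.

In both cases $z(S)<1$, and Lemma A.1 applies. The remaining conclusions follow as in the proof of Theorem 3.1. ■

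**Proposition A.3** *Under A1(ii) and A3, with $R<\infty$, there is a set $\mathcal X\subset\Theta^K$ of relative volume at most $CK^p\eta$ with the following property. For each $\alpha\notin\mathcal X$, the groups can be ordered and given types $\tau(k)$ so that every $\theta\in\Theta$ satisfies one of the following.*

*(a) $\sum_kr(U_k(\theta))\le p$.*

*(b) Exactly $p+1$ of the sets $U_k(\theta)$ are nonempty, and each of these has $r(U_k(\theta))=1$. Among their indices are $k$ and $k'$, with $k$ earlier than $k'$, such that all probes in $U_k(\theta)$ have type $\tau(k)$.*

**Proof of Proposition A.3.** Let the $\alpha_k$ be independent and uniform on $\Theta$, so that probability is relative volume. Constants depend only on $(p,c_1,c_2,h,R)$. We may assume that $K^p\eta$ is below a small constant, since otherwise $\mathcal X=\Theta^K$ works.

*Step 1: consistent sets.* The *value* of a probe $a\in\mathcal P_k$ is $a'\alpha_k$. For a set $D$ of $n$ probes from any groups, let $A_D$ be the matrix with these rows, and put
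$$Z_D=A_D\Theta+[-\eta,\eta]^n,\qquad\pi(D)=\operatorname{vol}(Z_D).$$
Call $D$ *consistent* if its vector of values lies in $Z_D$. This is equivalent to $D\subset\bigcup_kU_k(\theta)$ for some $\theta\in\Theta$. Subsets of consistent sets are consistent. The set $Z_D$ lies within $\sqrt n\,\eta$ of a bounded part of a subspace of dimension at most $p$. Hence
$$\pi(D)\le C_3\eta^{\,n-p}\qquad\text{for }n\in\{p+1,p+2\}. \tag{A.4}$$

Call $D$ *free* if, for each group, its probes in $D$ lie in one frame. By Lemma A.2(a), the values of a frame have bounded density and bounded support. The same is then true of any subvector. By independence across groups, the values of a free set of size $n$ have joint density at most $C^n$. Such a set is consistent with probability at most $C^n\pi(D)$.

Let $\mathcal X_1$ be the event that some free consistent set either has size $p+2$, or has size $p+1$ and involves at most $p$ groups. By (A.4), the union bound, and $p\ge2$,
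$$P(\mathcal X_1)\le CK^{p+2}\eta^2+CK^p\eta\le CK^p\eta .$$

For any $\theta$, choosing a maximizing frame in each group gives a free consistent set of size $\sum_kr(U_k(\theta))$. So outside $\mathcal X_1$, a point $\theta$ that violates (a) has exactly $p+1$ nonempty sets $U_k(\theta)$, each with $r=1$. By Lemma A.2(b), each of these sets contains a single type.

*Step 2: minimal rare sets.* Put $\gamma=C_3K^p\eta$. Call a nonempty set $D$ *rare* if its probes come from distinct groups and
$$\pi(D)\le\gamma K^{1-|D|}.$$
By (A.4), any $p+1$ probes from distinct groups form a rare set. A single probe is not rare, since it has $\pi\ge2R\sigma>\gamma$. So every rare set that is minimal under inclusion has between $2$ and $p+1$ elements.

Let $D$ be a minimal rare set and $D'$ a nonempty proper subset. Let $F$ be any section of $Z_D$ obtained by fixing the coordinates in $D'$. We claim that
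$$\operatorname{vol}(F)\le2^{|D|}\frac{\pi(D)}{\pi(D')}\le2^{p+1}K^{|D'|-|D|}. \tag{A.5}$$
The first inequality is a crude form of one due to Rogers and Shephard (1958). The projection of $Z_D$ on the coordinates in $D'$ is $Z_{D'}$. Let $F$ be the section at $y_0$. By convexity, for each $y\in Z_{D'}$ the section at $(y_0+y)/2$ contains a translate of $F/2$. Integrating gives $\pi(D)\ge2^{-|D|}\pi(D')\operatorname{vol}(F)$. The second inequality holds because $D$ is rare and $D'$ is not.

*Step 3: closed chains.* A *closed chain* consists of minimal rare sets $D_1,\dots,D_L$, with $L\ge2$, and distinct groups $g_1,\dots,g_{L-1}$, such that:

- for $l<L$, the sets $D_l$ and $D_{l+1}$ contain probes of different types from group $g_l$;
- for $1<l<L$, the only group that $D_l$ shares with the earlier sets is $g_{l-1}$;
- $D_L$ shares with the earlier sets at least one group other than $g_{L-1}$.

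Let $\mathcal X_2$ be the event that all sets of some closed chain are consistent.

Fix a closed chain. Let $D'$ consist of the probes of $D_L$ whose groups occur in earlier sets and differ from $g_{L-1}$. It is a nonempty proper subset of $D_L$. Write $n_l=|D_l|$ and $n'=|D'|$. The sets $D_1,\dots,D_{L-1},D_L\setminus D'$ are disjoint. Each group that occurs in their union contributes either one probe or two probes of different types. So the union is free, by Lemma A.2(b).

Condition on the slopes of all groups in $D_1,\dots,D_{L-1}$ except $g_{L-1}$. This fixes the values of $D'$. The remaining values belong to $D_L\setminus D'$ and to the probe of $g_{L-1}$ in $D_{L-1}$. They are independent of the conditioning variables and have joint density at most $C$. Replace this density by $C$, and integrate the values of $D_L\setminus D'$ over the relevant section of $Z_{D_L}$, using (A.5). Then integrate the values of $D_1,\dots,D_{L-1}$ over $\prod_{l<L}Z_{D_l}$, using the density bound for the groups on which we conditioned. It follows that all sets of the chain are consistent with probability at most
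$$C^LK^{n'-n_L}\prod_{l<L}\pi(D_l)\le C^L\gamma^{L-1}K^{n'-n_L}\prod_{l<L}K^{1-n_l}. \tag{A.6}$$

Next we count the chains with given $L,n_1,\dots,n_L,n'$. The first set introduces $n_1$ groups, each middle set introduces $n_l-1$, and the last introduces $n_L-n'-1$. The $n'\le p$ probes of $D'$ come from at most $(p+1)L$ earlier groups. The other choices of probes and linking groups contribute a bounded factor per set. So the number of chains is at most
$$C^LL^p\,K^{n_1}K^{n_L-n'-1}\prod_{1<l<L}K^{n_l-1}. \tag{A.7}$$

The powers of $K$ cancel in the product of (A.6) and (A.7). There are at most $(p+1)^{L+1}$ choices of sizes. Since $\gamma$ is small,
$$P(\mathcal X_2)\le\sum_{L\ge2}C^LL^p\gamma^{L-1}\le C\gamma .$$
Set $\mathcal X=\mathcal X_1\cup\mathcal X_2$.

*Step 4: the ordering.* Fix $\alpha\notin\mathcal X$, and call a consistent minimal rare set a *clause*. We list the groups one at a time. A clause is *active* if none of its groups has yet been listed. At each stage, choose an unlisted group $k$ that appears in active clauses with at most one type. List it, and let $\tau(k)$ be that type, or any type if it does not appear.

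Such a group always exists. Suppose instead that every unlisted group appears in active clauses with at least two types. Choose an active clause $D_1$ and one of its groups $g_1$. Given $D_l$ and $g_l$, choose an active clause $D_{l+1}$ in which $g_l$ has a different type. Stop if $D_{l+1}$ shares another group with the earlier clauses. Otherwise choose a group $g_{l+1}\ne g_l$ of $D_{l+1}$, which is possible because $|D_{l+1}|\ge2$. This group has not occurred before, so the process must stop. It yields a closed chain of consistent sets, contrary to $\alpha\notin\mathcal X_2$.

By construction, in every clause the probe from the earliest group $k$ has type $\tau(k)$.

Now let $\theta$ violate (a). By Step 1, there are exactly $p+1$ nonempty sets $U_k(\theta)$, each of a single type. Taking one probe from each gives a consistent rare set, which contains a clause. Let $k$ be the earliest group of that clause, and let $k'$ be another of its groups. Then (b) holds. ■

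**Proof of Corollary 3.3.** If $a=Q_iv$ with $\|v\|\le1$, then $\|Q_i(\alpha_k-\alpha_l)\|\ge|a'(\alpha_k-\alpha_l)|$. As $\Theta$ is bounded, $b_{NT}<\delta/c_0'$ implies $|a'(\alpha_k-\alpha_l)|\le C\delta$ for one of the finitely many given vectors $a$ and some $k\ne l$. This set of slopes has relative volume $O(K^2\delta)$. Its union with $\mathcal X$ has relative volume $O(K^p\delta)=o(1)$. Theorem 3.2 applies outside the union, and $P(\mathcal E)$ does not depend on $\alpha^0$. ■

**Proof of Theorem 3.4.** (i) By A1(ii), $V\oplus W=\mathbb R^p$. The range of each $Q_i$ is a subspace contained in $V\cup W$, so it lies in $V$ or in $W$. It is nonzero because $b_{NT}>0$. By A1(ii), each group has members of both kinds.

Define $\alpha_1^*$ and $\alpha_2^*$ uniquely by
$$\alpha_1^*-\alpha_1^0\perp V,\qquad\alpha_1^*-\alpha_2^0\perp W,\qquad\alpha_2^*-\alpha_2^0\perp V,\qquad\alpha_2^*-\alpha_1^0\perp W .$$
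They depend linearly on $\alpha^0$, so they lie in $\Theta$ for $\alpha^0$ near zero. Exchange between the two groups all members whose range lies in $W$, and give the new groups the slopes $\alpha_1^*$ and $\alpha_2^*$.

Each individual's slope changes by a vector $d_i$ with $Q_id_i=0$. Hence $\tilde x_id_i=0$ almost surely, so $x_{it}'d_i$ is constant in $t$ and can be absorbed into $\mu_i$. The data, the errors, and each group's list of matrices are unchanged. Moreover $Q_i(\alpha_1^*-\alpha_2^*)=\pm Q_i(\alpha_1^0-\alpha_2^0)$. The partition is different.

(ii) We use the hexagonal switching configuration familiar from discrete tomography. Take the slopes $R(1,-1)'$, $R(0,1)'$, $R(-1,0)'$ in one model and their negatives in the other. In both models, $v_j'\alpha_k$ takes each of the values $-R,0,R$ once, for every $j$. Index the nine individuals by direction and value. Their data then have the same law in both models, and $b_{NT}$ is bounded away from zero. Individual $(v_1,R)$ shares a group with $(v_2,-R)$ in the first model and with $(v_2,0)$ in the second.

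(iii) Fix each individual's direction. Draw $\mathcal G$ uniformly from the $(K!)^p$ partitions with one member of each direction in every group. Independently, draw $\alpha$ uniformly from $\Theta^K$.

The statistics $Y_i=T^{-1}\sum_t\xi_{it}y_{it}$ are sufficient. Given the parameters they are independent, and $Y_i\sim N(v_j'\beta_i^0,1/T)$ when $i$ has direction $v_j$. Let $H$ have rows $v_0',\dots,v_p'$. Given $\mathcal G$, the vectors of statistics of the $K$ groups are independent, each with density
$$f(y)=\frac{(T/2\pi)^{(p+1)/2}}{\operatorname{vol}(\Theta)}\int_\Theta e^{-T\|y-H\theta\|^2/2}\,d\theta .$$

Since $s^2/4\ge|s|-1$ for all real $s$, and $\Theta$ is bounded, the integrand is at most $Ce^{-\|y\|_1}e^{-T\|y-H\theta\|^2/4}$. The last $p$ rows of $H$ form the identity, so the final factor has integral at most $(4\pi/T)^{p/2}$. Hence $f(y)\le C\sqrt T\,e^{-\|y\|_1}$.

The density of $Y=(Y_1,\dots,Y_N)$ therefore satisfies $f_{\mathcal G}(Y)\le(C\sqrt T)^Ke^{-\|Y\|_1}$ for every partition. The average probability of success is at most
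$$\frac1{(K!)^p}\int\max_{\mathcal G}f_{\mathcal G}(Y)\,dY\le\frac{(2^{p+1}C\sqrt T)^K}{(K!)^p}\le\Big(\frac{C_2\sqrt T}{K^p}\Big)^K,$$
where we used $K!\ge(K/e)^K$. Some partition does no better than the average. ■

## B A Technical Lemma

**Lemma B.1** *Suppose that Assumption A1 holds. There are constants $C_0$ and $C$, depending only on $p$ and the constants in A1, such that:*

*(i) with probability $1-O(\epsilon_{NT})$, both $\max_i\|u_i\|_\infty$ and $\max_i\|\hat Q_i-Q_i\|$ are at most $C_0\sqrt{\ln T/T}$;*

*(ii) $\max_i\mathbb E\|u_i\|^2\le C/T$ and $\max_i\|\mathbb Eu_i\|\le C/T$.*

**Proof.** We use two published inequalities. Davydov's inequality states that
$$|\operatorname{Cov}(X,Y)|\le8\,\bar\alpha^{\,1-1/a-1/b}(\mathbb E|X|^a)^{1/a}(\mathbb E|Y|^b)^{1/b}$$
when $1/a+1/b<1$ and $\bar\alpha$ is the strong mixing coefficient between $X$ and $Y$.

The second is Theorem 2 of Merlevède, Peligrad, and Rio (2009). Let $X_t$ be centered, with $|X_t|\le M$ and strong mixing coefficients at most $e^{-2c\tau}$ at lag $\tau$. Then, for $T\ge2$,
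$$P\Big(\Big|\sum_{t\le T}X_t\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{v^2T+M^2+xM(\ln T)^2}\Big), \tag{B.1}$$
where $c'>0$ depends only on $c$, and $v^2=\sup_t\{\operatorname{Var}X_t+2\sum_{s>t}|\operatorname{Cov}(X_t,X_s)|\}$. Mixing coefficients never exceed $1/4$, so A1(i) gives the required bound for some $c>0$.

(i) Let $\zeta_{it}$ be an entry of $x_{it}$, $\varepsilon_{it}$, $x_{it}\varepsilon_{it}$, or $x_{it}x_{it}'$. Then $\mathbb E|\zeta_{it}|^q\le C$ with $q>2$. Put $M=\sqrt T/(\ln T)^3$ and $\zeta_{it}^*=\zeta_{it}\mathbf 1\{|\zeta_{it}|\le M\}$.

The probability that $\zeta_{it}^*\ne\zeta_{it}$ for some $i,t$ is at most $CNTM^{-q}=C\epsilon_{NT}$. Also $|\mathbb E\zeta_{it}^*-\mathbb E\zeta_{it}|\le CM^{1-q}=o(T^{-1/2})$. By Davydov's inequality, the centered variables $\zeta_{it}^*-\mathbb E\zeta_{it}^*$ have $v^2\le C$, and they are bounded by $2M$.

Apply (B.1) with $x=A\sqrt{T\ln T}$. For a large fixed $A$ and all large $T$, the bound is at most $T^{1-q/2}$. A union bound over $i$ shows that, with probability $1-O(\epsilon_{NT})$, all these time averages are within $C\sqrt{\ln T/T}$ of their expectations.

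Let $\bar x_i$ and $\bar\varepsilon_i$ denote time averages. The claim follows from
$$u_i=T^{-1}\sum_tx_{it}\varepsilon_{it}-\bar x_i\bar\varepsilon_i,\qquad\hat Q_i=T^{-1}\sum_tx_{it}x_{it}'-\bar x_i\bar x_i',$$
together with $\|\mathbb E\bar x_i\|\le C$ and $\|\operatorname{Var}\bar x_i\|\le C/T$.

(ii) By Davydov's inequality, the time averages of $x_{it}$, $\varepsilon_{it}$, and $x_{it}\varepsilon_{it}$ have variance $O(1/T)$, uniformly in $i$. Hence $\mathbb Eu_i=-\operatorname{Cov}(\bar x_i,\bar\varepsilon_i)=O(1/T)$.

For the second moment it remains to bound $\mathbb E\|(\bar x_i-\mathbb E\bar x_i)\bar\varepsilon_i\|^2$. Let $\zeta_t$ be $\varepsilon_{it}$ or an entry of $x_{it}-\mathbb Ex_{it}$. For $t_1\le t_2\le t_3\le t_4$, Davydov's inequality with $a=2q$ and $b=2q/3$ gives
$$|\mathbb E\zeta_{t_1}\zeta_{t_2}\zeta_{t_3}\zeta_{t_4}|\le C\rho^{(1-2/q)(t_2-t_1)} .$$
Summing gives $\mathbb E\bar\zeta^4\le C/T$. The Cauchy–Schwarz inequality then yields $\mathbb E\|(\bar x_i-\mathbb E\bar x_i)\bar\varepsilon_i\|^2\le C/T$. ■
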